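# Record-based changepoint tests that remain distribution-free under serial and cross dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Records are often used to look for changes in environmental series. Castillo-Mateo (2022) showed that a CUSUM statistic of the record indicators has a Kolmogorov limit when the observations are independent and identically distributed. We obtain the same limit for every stationary, absolutely regular multivariate series without ties, after grouping the records in geometric blocks and self-normalizing. No mixing rate is needed, and nothing is assumed about the tails, the clustering of extremes or the dependence between the component series. The result fails if absolute regularity is replaced by strong mixing or by $\rho$-mixing. For the original, ungrouped record process, we give a necessary and sufficient condition for the Wiener limit when the mixing coefficients are $o(1/\log\log n)$. This contains the independent case.

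## 1 Introduction

A record is an observation that exceeds all those before it. For independent and identically distributed (IID) continuous random variables (RVs), the law of the record times does not depend on the distribution of the data (Nevzorov 2001). This makes records a natural basis for tests of stationarity, an idea that goes back to Foster and Stuart (1954).

Castillo-Mateo (2022) applied the idea to the changepoint problem. He proved that the standardized number of records of an IID series converges to a Wiener process, so that its cumulative sum (CUSUM) statistic is asymptotically Kolmogorov distributed. Seasonal data are split into subseries, each assumed IID. The subseries must also be independent of one another. For this reason his application keeps 58 of 365 daily subseries, and the use of dependent subseries is left for future work.

Records of dependent series have been studied under more specific assumptions. Haiman (1987) coupled the record times of $m$-dependent sequences satisfying a local independence condition with those of an IID sequence. Haiman and Puri (1993) did so for Gaussian sequences under conditions on the covariances. Haiman et al. (1998) used 2-block records to treat certain 1-dependent sequences with local dependence. Basrak et al. (2018) obtained a compound Poisson limit for rescaled record times under regular variation, anticlustering and mixing conditions.

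For general strongly mixing series, Doukhan et al. (2015) approximated the law of the maximum by that of an IID maximum, and Samorodnitsky and Shen (2012) gave conditions under which the location of the maximum is asymptotically uniform. These results, like the compound Poisson limit, concern one time scale at a time. A series of length $T$ spans about $\log T$ scales, and a record CUSUM needs the errors over all of them to add up to $o(\sqrt{\log T})$. Adding one mixing coefficient per scale achieves this only under a mixing rate.

Our aim is to remove both independence assumptions without imposing a rate. We show that the errors over all scales are controlled together by a single mixing coefficient. This gives a Kolmogorov limit for arbitrarily cross-dependent subseries (Theorem 2.1). It also determines when the original Wiener limit survives serial dependence (Theorem 2.2). We know of no earlier central limit theorem for record counts of this generality, even for one series.

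Section 2 defines the statistics and states the results, and Section 3 discusses them. The proofs are in Appendices A–D.

## 2 Tests based on records of dependent series

Let $\mathbf X_t=(X_{t1},\dots,X_{tM})$, $t\in\mathbb Z$, be strictly stationary, with $M$ fixed. We observe $t=1,\dots,T$. Let $\beta(n)$ be the total variation distance between the law of $((\mathbf X_t)_{t\le0},(\mathbf X_t)_{t\ge n})$ and the product of its two marginals. The series is *absolutely regular* if $\beta(n)\to0$ (see Bradley 2005). Our null hypothesis is
$$
\mathcal H_0:\quad (\mathbf X_t)\text{ is strictly stationary},\quad \beta(n)\to0,\quad P(X_{sm}=X_{tm})=0\ \text{ for all } s\ne t\text{ and all }m .
$$
Time $t\ge1$ is a record time of series $m$ if $X_{tm}>X_{sm}$ for all $1\le s<t$. Below, $W$ is a standard Wiener process, and $K=\sup_{0\le\nu\le1}|W(\nu)-\nu W(1)|$ is a Kolmogorov distributed RV.

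### 2.1 Tests based on block records

Fix $h\in(0,1]$. Let $1=t_1<\dots<t_\kappa\le T$ be the distinct values of $\lfloor e^{ih}\rfloor$, $i\ge0$, that do not exceed $T$, and put $t_0=0$. Block $k$ is $(t_{k-1},t_k]$. Define
$$
J_{km}=\mathbf 1\{\text{series } m \text{ has a record in block } k\},\qquad p_k=1-t_{k-1}/t_k .
$$
For an IID series, $E(J_{km})=p_k$. The definition of $t_k$ gives
$$
h/4\le p_k\le h+1/t_k,\qquad\text{and}\qquad 1-p_k\ge 1/(2e)\ \text{ for } k\ge2. \tag{2.1}
$$

Given fixed coefficients $\lambda_1,\dots,\lambda_M$, not all zero, set
$$
Z_k=\sum_{m=1}^M\lambda_m(J_{km}-p_k),\qquad S_k=\sum_{i\le k}Z_i,\qquad V_k=\sum_{i\le k}Z_i^2 .
$$
Let $W_T^h$ be the broken line through the points $(V_k/V_\kappa,\,S_k/\sqrt{V_\kappa})$, $0\le k\le\kappa$. The proposed statistic is
$$
K_T^h=\frac1{\sqrt{V_\kappa}}\max_{k\le\kappa}\Big|S_k-\frac{V_k}{V_\kappa}S_\kappa\Big|.
$$
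Both are set to zero if $V_\kappa=0$. They are computed from the record times alone.

**Theorem 2.1.** *Assume $\mathcal H_0$ and let all $\lambda_m\ge0$. Then, as $T\to\infty$,*
$$
W_T^h\overset{\mathcal D}{\longrightarrow}W\ \text{ in }\mathcal C[0,1],\qquad K_T^h\overset{\mathcal D}{\longrightarrow}K .
$$
*The same holds for coefficients of arbitrary signs if $\liminf E(V_\kappa)/\kappa>0$.*

Lower records are included by adjoining the coordinates $-X_{tm}$. Thus the statistic based on sums of upper and lower indicators needs no further assumption, and the one based on their differences needs only a nondegenerate variance.

The theorem rests on the following approximation for one coordinate, whose index $m$ is dropped. Let $\tau_k$ be its first record time after $t_k$.

**Proposition 2.1.** *Assume $\mathcal H_0$. Let $h=h_T\in(0,1]$ and integers $1\le g=g_T\le\sqrt T$ satisfy*
$$
\Big(\beta(g)+\frac1g\Big)\,a_T\to0,\qquad a_T=\log\frac eh+\frac{\log\log T}{h\sqrt{\log T}}. \tag{2.2}
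$$
*Put $\mathcal K=\{k\le\kappa:t_{k-1}\ge g^2\}$. Let $Y_t=\psi_T(\mathbf X_t,\mathbf X_{t+1},\dots)$ be any marks with finitely many values, and let $Y_\infty$ be a constant. For each $T$ there are $\sigma$-fields $\mathcal F_1\supset\dots\supset\mathcal F_\kappa$, $\mathcal F_{k-1}$-measurable indicators $J_k'$, and times $\tau_k'$ with $(\tau'_k,Y_{\tau_k'})$ being $\mathcal F_k$-measurable, such that:*

*(a) With probability tending to one, $J_k'=J_k$ and $\tau_k'=\tau_k$ for all $k\in\mathcal K$.*

*(b) With $\pi_k=P(J_k'=1\mid\mathcal F_k)$, we have $\sum_{k\in\mathcal K}|\pi_k-p_k|=o_P(\sqrt{\log T})$.*

*(c) On an extended probability space there are independent Bernoulli$(p_k)$ RVs $J_k^*$ with $\sum_{k\in\mathcal K}|J_k-J_k^*|=o_P(\sqrt{\log T})$.*

For fixed $h$, condition (2.2) holds whenever $g\to\infty$. This is why Theorem 2.1 needs no rate.

### 2.2 Tests based on all records

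Let $M=1$. Let $I_t$ be the record indicators and $N_t=I_1+\dots+I_t$, and put
$$
m_t=\sum_{s\le t}\frac1s,\qquad \sigma_t^2=\sum_{s\le t}\frac1s\Big(1-\frac1s\Big).
$$
The process $W_T$ of Castillo-Mateo (2022) is the broken line through the points $(\sigma_t^2/\sigma_T^2,\,(N_t-m_t)/\sigma_T)$. His statistic is $K_T=\sup_\nu|W_T(\nu)-\nu W_T(1)|$.

Let $R_T(h)$ be the number of pairs of consecutive record times $s<t\le T$ with $t\le e^hs$.

**Theorem 2.2.** *Assume $\mathcal H_0$ and $\beta(n)\log\log n\to0$. The following are equivalent:*

*(i) $W_T\overset{\mathcal D}{\longrightarrow}W$ in $\mathcal C[0,1]$.*

*(ii) $R_T(h_T)=o_P(\sqrt{\log T})$ for every positive sequence $h_T=o(1/\sqrt{\log T})$.*

*Either condition implies $K_T\overset{\mathcal D}{\longrightarrow}K$.*

If $P(I_s=I_t=1)\le C/(st)$ for all $s<t$, then $E(R_T(h))=O(h\log T)$ and (ii) holds. In particular, Theorem 2.2 contains Theorems 2.1 and 2.2 of Castillo-Mateo (2022).

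Condition (ii) can fail for very short dependence. Take $X_t=\max\{\zeta_{t-1},\zeta_t-1\}$, with $\zeta_t$ IID standard Pareto. By the Borel–Cantelli lemma, only finitely many records of $(\zeta_t)$ occur at adjacent times or exceed the previous record by at most 1. Each of the others produces two records of $(X_t)$. Hence $N_t$ is twice an IID record count, up to an almost surely bounded error. Since $m_t-\sigma_t^2$ is bounded, $K_T$ converges in distribution to $2K$. The nominal 5% test then has asymptotic size about 0.75, whereas the test based on $K_T^h$ has asymptotic size 0.05.

### 2.3 Strongly mixing series

A stationary series is *$\rho$-mixing* if the maximal correlation between $(X_t)_{t\le0}$ and $(X_t)_{t\ge n}$ tends to zero. This implies strong mixing. Neither condition can replace absolute regularity in Theorem 2.1.

**Proposition 2.2.** *There is a strictly stationary $\rho$-mixing series without ties, with $M=1$, such that $K_T^h\to\infty$ in probability for every $h\in(0,1]$.*

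## 3 Discussion, conclusions and future work

Kolmogorov critical values are asymptotically correct for $K_T^h$ throughout $\mathcal H_0$. Grouping removes the effect of clusters of records, and $V_k$ accounts for the dependence between subseries. No subseries has to be discarded, and no extremal index or long-run variance has to be estimated.

The results are asymptotic. As in the IID case, the effective sample size is of order $\log T$, and we have not studied finite-sample size, power or the choice of $h$. Weighted statistics and growing $M$ are not covered. We do not know whether the rate in Theorem 2.2 can be dropped.

## A Appendix: Proof of Proposition 2.1

We lower a threshold and follow the interval around the origin that is free of exceedances. By stationarity, the origin is uniform in this interval. By absolute regularity, its two ends move almost independently. Together, these facts force each new exceedance to be almost uniformly placed. The uniformity of the origin is a standard fact of Palm theory. The telescoping of Hellinger affinities in Step 2 is the classical device of Kakutani (1948); see also Jacod and Shiryaev (2003, Chap. IV).

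In this appendix $C$ denotes absolute constants, $T$ is large, and $\bar X_t=\max_{1\le s\le t}X_s$. The marginal law is continuous, because an atom would recur and produce ties. We may therefore take it to be uniform on $(0,1)$. Among $q$ windows of equal length separated by at least $v$ sites, comparison with independent windows gives
$$
P(\text{a given window contains the largest observation})\le 1/q+q\beta(v). \tag{A.1}
$$

### Step 1. Levels, gaps and cuts

By (2.2), we can choose $b=b_T$ with $(\beta(g)+1/g)/b\to0$ and $ba_T\to0$. Choose $u$ with $P(\bar X_g>u)=b$. The probability $q_i$ that $i$ alternate windows of length $g$ all stay below $u$ satisfies $q_{i+1}\le(1-b)q_i+\beta(g)$. Hence
$$
P(\bar X_{g^2}\le u)\le(1-b)^{\lfloor g/2\rfloor}+\beta(g)/b\to0. \tag{A.2}
$$

Take equally spaced levels $1-T^{-2}=u_1>\dots>u_D=u$. This is possible because $1-u\ge b/g\ge1/T$. Define
$$
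A_j=\max\{t\le0:X_t>u_j\},\qquad B_j=\min\{t\ge1:X_t>u_j\},\qquad n_j=B_j-A_j .
$$
These are finite by ergodicity. First choose $n^*\ge T^2$ with $P(n_1>n^*)\le b$. Then, using the absence of ties, choose $D$ so large that
$$
\sum_{-n^*\le s<t\le n^*}P(|X_s-X_t|\le u_1-u_2)\le b/T. \tag{A.3}
$$

The *state* at step $j$ is $\omega_j=(\ell_j,r_j)$, where $\ell_j=(A_i)_{i\le j}$ and $r_j=(B_i,Y_{B_i})_{i\le j}$. It takes countably many values. Its *gap* has *sites* $A_j<x<B_j$ and *cuts* $A_j\le o<B_j$. Think of cut $o$ as lying between $o$ and $o+1$, so that the origin is cut 0.

For a cut $o$ of a state $\omega$, let $\omega-o$ be the state with all positions reduced by $o$ and the marks unchanged. The series has state $\omega$ exactly when its shift by $o$ has state $\omega-o$. The probability function $P_j$ of $\omega_j$ therefore satisfies
$$
P_j(\omega-o)=P_j(\omega). \tag{A.4}
$$
Let $\mathcal S_j$ be generated by the translation class of $\omega_j$. These $\sigma$-fields increase with $j$. By (A.4), given $\mathcal S_j$ the origin is uniform among the $n_j$ cuts.

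For $j<D$ and a site $x$, put
$$
a_j(\omega;x)=P(x\text{ is the only site of the gap with }X_x>u_{j+1}\mid\omega_j=\omega).
$$
Let $\mu_j(\omega)$ be the conditional probability that there are at least two such sites. Stationarity and (A.3) give
$$
a_j(\omega-o;x-o)=a_j(\omega;x),\qquad \sum_{j<D}E[\mathbf 1\{n_1\le n^*\}\mu_j]\le b/T. \tag{A.5}
$$

### Step 2. Using the mixing condition at the origin

Let $Q$ be the law under which $\ell_D$ and $r_D$ are independent with their true marginals, and let $Q_j$ be the corresponding law of $\omega_j$. Outside an event of probability $b$, $r_D$ agrees with a function of $(\mathbf X_t)_{t>g}$. The total variation distance between $P_D$ and $Q_D$ is thus at most $\beta(g)+2b\le3b$.

Call $\omega$ *regular* at step $j$ if $P_j(\omega)>0$, $1/2\le P_j(\omega)/Q_j(\omega)\le2$ and $n_1\le n^*$. Call a family $(E_j)$ of sets of states *rare* if $P(\omega_j\in E_j\text{ for some }j)\le Cb$. A rare family satisfies a bound of the same form under $Q$.

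The irregular states are rare. Indeed, the event that the likelihood ratio first leaves $[1/2,2]$ upwards has $P\ge2Q$, and so $P\le6b$. The event that it first leaves downwards has $Q\ge2P$, and so $P\le3b$.

For a site $x$, define
$$
f_j(\omega;x)=\begin{cases}P(B_{j+1}=x\mid r_j=r),&x\ge1,\\ P(A_{j+1}=x\mid \ell_j=\ell),&x\le0,\end{cases}
\qquad e_j(\omega;x)=\Big(\sqrt{a_j(\omega;x)}-\sqrt{f_j(\omega;x)}\Big)^2 .
$$
Probabilities conditioned on null events are set to zero. Let
$$
H_j(\omega)=\sum_{\omega'}\Big(\sqrt{P(\omega_{j+1}=\omega'\mid\omega_j=\omega)}-\sqrt{Q(\omega_{j+1}=\omega'\mid\omega_j=\omega)}\Big)^2 .
$$
With $\varrho_j=\sum_\omega\sqrt{P_jQ_j}$, expanding the square gives
$$
\sum_{j<D}\sum_\omega\sqrt{P_jQ_j}\,H_j=2(\varrho_1-\varrho_D)\le2(1-\varrho_D)\le6b .
$$
Hellinger distance decreases on passing to the marginals $A_{j+1}$ and $B_{j+1}$. On the sites to the right of the origin, $P(B_{j+1}=x\mid\omega_j=\omega)$ exceeds $a_j(\omega;x)$ by amounts with sum at most $\mu_j$, and likewise on the left. Since $(\sqrt p-\sqrt q)^2\le|p-q|$, we get $\sum_xe_j\le4H_j+4\mu_j$. On regular states $P_j\le\sqrt{2P_jQ_j}$. Therefore
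$$
\sum_{j<D}E\Big[\mathbf 1\{\omega_j\text{ regular}\}\sum_xe_j(\omega_j;x)\Big]\le Cb. \tag{A.6}
$$

### Step 3. Removing the dependence on the history

For a set $E_j$ of states, let $E_j^+$ consist of the states $\omega$ for which some interval of cuts containing 0 has a proportion greater than $1/100$ of cuts $o$ with $\omega-o\in E_j$. Then $E_j\subset E_j^+$.

If $(E_j)$ is rare, so is $(E_j^+)$. To see this, consider the shifts of the event $\{\omega_j\in E_j\text{ for some }j\}$. If $\omega_j\in E_j^+$ for some $j$, a forward or backward average of their indicators exceeds $1/200$. By the maximal ergodic inequality, this has probability at most $400$ times that of the event.

Now let $E_j$ be the irregular states. Call $\ell$ *typical* at step $j$ if $Q(\omega_j\in E_j^+\mid\ell_j=\ell)\le1/8$. Doob's inequality for the martingale $Q(\omega_i\in E_i^+\text{ for some }i\mid\ell_j)$ shows that states with atypical $\ell$ are rare.

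Fix $s\ge1$ and put $x=1-s$. Draw $r$ from the law of $r_j$, and independently draw $z$ uniformly from $\{s,\dots,2s-1\}$. Put $o=x-z$. Let $c_j(s)$ be a median of the RV
$$
F(r,z)=P(B_{j+1}=z\mid r_j=r-o).
$$
The number $c_j(s)$ is deterministic.

Let $\ell$ be typical with $|A_j|\ge3s$, and put $\omega=(\ell,r)$. Then $o$ is a cut of $\omega$ and $F(r,z)=f_j(\omega-o;z)$. The number $G=f_j(\omega;x)$ depends only on $\ell$.

With probability at least $7/8$ we have $\omega\notin E_j^+$. In that case $\omega$ is regular, and at most $3s/100$ of the $s$ possible states $\omega-o$ are irregular. So both $\omega$ and $\omega-o$ are regular with probability at least $3/4$. With probability at least $1/2$, the median $c_j(s)$ lies between $G$ and $F(r,z)$. These two events overlap with probability at least $1/4$. Using $a_j(\omega;x)=a_j(\omega-o;z)$, we obtain
$$
\big(\sqrt G-\sqrt{c_j(s)}\big)^2\le8\,E_{r,z}\Big[\mathbf 1\{\omega,\ \omega-o\text{ regular}\}\big(e_j(\omega;x)+e_j(\omega-o;z)\big)\Big].
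$$

Multiply by $P(\ell_j=\ell)$ and sum over $j$, typical $\ell$ and $s\le|A_j|/3$. On the right, the weight of $\omega$ is $Q_j(\omega)\le2P_j(\omega)=2P_j(\omega-o)$. The terms $e_j(\omega;x)$ sum to at most $Cb$ by (A.6). So do the terms $e_j(\omega-o;z)$, because $\omega\mapsto\omega-o$ is injective for fixed $(s,z)$ and $\sum_{z/2<s\le z}1/s\le1$.

Call a state *good* if it is regular, its $\ell$ is typical, $|A_j|\ge100$ and $B_j>100$. Otherwise call it *bad*. The bad states are rare, since $P(\bar X_{200}>u)\le b$. One more use of (A.6) replaces $G$ by $a_j$ and gives
$$
\sum_{j<D}E\Big[\mathbf 1\{\omega_j\text{ good}\}\sum_{1\le s\le|A_j|/3}\Big(\sqrt{a_j(\omega_j;1-s)}-\sqrt{c_j(s)}\Big)^2\Big]\le Cb. \tag{A.7}
$$

### Step 4. Near uniformity in the gap

Let $E_j'$ be the set of bad states. A cut $o$ is good or bad according as $\omega_j-o$ is. It is *spoiled* at step $j$ if $\omega_i-o\in (E_i')^+$ for some $i\le j$. The gap is *alive* at step $j$ if, at every step $i\le j$, fewer than $n_i/8$ of the cuts were spoiled.

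Being alive is $\mathcal S_j$-measurable. The proportion of spoiled cuts at step $j$ is at most $P(0\text{ is spoiled at step }D\mid\mathcal S_j)$. Doob's inequality therefore gives
$$
P(\text{not alive at step }D)\le Cb. \tag{A.8}
$$

Relabel the gap so that its endpoints are $0$ and $n=n_j$. Write $a(x)$, $0<x<n$, for the probabilities $a_j$ in these coordinates. They are $\mathcal S_j$-measurable by (A.5). Put $y=y(x)=\min\{x,n-x\}$.

**Lemma A.1.** *There are $\mathcal S_j$-measurable numbers $c\ge0$, one for each $j<D$, such that*
$$
\sum_{j<D}E\big[\mathbf 1\{\text{alive at step } j\}\,\mathcal E_j\big]\le Cb,\qquad \mathcal E_j=\sum_{0<x<n}\frac yn\big(\sqrt{a(x)}-\sqrt c\big)^2 .
$$

*Proof.* Call $(x,s)$ admissible if $2s<x$ and $x+s-1$ is a good cut. Put
$$
d(s)=\sum_{x:\,(x,s)\text{ admissible}}\big(\sqrt{a(x)}-\sqrt{c_j(s)}\big)^2,\qquad \eta_j=\frac1n\sum_{s\ge1}d(s).
$$
Averaging (A.7) over the uniform origin gives $\sum_jE(\eta_j)\le Cb$.

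Consider a gap that is alive. Let $y_-$ and $y_+$ be the numbers of consecutive spoiled cuts at its left and right ends. Then $100\le y_\pm<n/8$. Since some cut is unspoiled, at most $n/100$ cuts are bad.

Let $s_0$ minimize $d(s)$ over $s\le n/8$, and put $c=c_j(s_0)$. For each $s\le n/8$, at least $n/4$ sites in $(n/4,3n/4]$ are admissible with both $s$ and $s_0$. Thus $(\sqrt{c_j(s)}-\sqrt c)^2\le16d(s)/n$, and
$$
\sum_{s\le n/8}\ \sum_{x:\,(x,s)\text{ admissible}}\big(\sqrt{a(x)}-\sqrt c\big)^2\le34\,n\eta_j .
$$

Let $y_-<x<n-y_+$. Consider the interval of cuts $[0,2x)$ if $x\le n/2$, and $[x,n)$ otherwise. It contains an unspoiled cut, so it contains at most $y/50$ bad cuts. Hence at least $y/4-1-y/50\ge y/5$ values $s\le y/4$ are admissible with $x$. Consequently
$$
\sum_{y_-<x<n-y_+}\frac yn\big(\sqrt{a(x)}-\sqrt c\big)^2\le170\,\eta_j. \tag{A.9}
$$

It remains to treat the two ends. Put $\delta_j=P(\text{not alive at step }j+1\mid\mathcal S_j)$. Suppose the only new exceedance is at $x\le2y_-$ and the origin lies to its left. Then at least half of the cuts of the new gap are spoiled. Hence $\sum_{x\le2y_-}a(x)x/n\le\delta_j$. Using $c\le2a+2(\sqrt a-\sqrt c)^2$ and (A.9),
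$$
\sum_{x\le y_-}\frac xn\big(\sqrt{a(x)}-\sqrt c\big)^2\le\delta_j+\sum_{y_-<x\le2y_-}\frac xn\,c\le3\delta_j+340\,\eta_j .
$$
The same argument applies at the right end. Finally, $\sum_jE[\mathbf 1\{\text{alive at step }j\}\delta_j]\le Cb$ by (A.8). ∎

### Step 5. Two consequences

Let $\Lambda_j=\{\text{alive at step }j,\ n_j\le T^2\}$, and write $\langle U\rangle=\sum_{j<D}E[\mathbf 1_{\Lambda_j}U_j]$. Then $\langle\mathcal E\rangle\le Cb$. Also $\langle\mu\rangle\le b/T$, because a gap that is alive has $n_1\le n^*$.

We have $\sum_xa(x)y/n\le P(n_{j+1}\le n_j/2\mid\mathcal S_j)$, and a length at most $T^2$ can be halved at most $2\log_2T$ times. Since $\sum_xy/n\ge n/5$, it follows that
$$
\langle cn\rangle\le10\Big\langle\sum_xa(x)\frac yn\Big\rangle+10\langle\mathcal E\rangle\le C\log T. \tag{A.10}
$$

Put $\varepsilon=(\log T)^{-2}$. We claim that
$$
P(\Lambda_j\text{ and }B_{j+1}<\varepsilon n_j\text{ for some }j<D)\to0. \tag{A.11}
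$$
Consider the first such $j$. If $B_j<\varepsilon n_j$, then $j$ must be the first step with $n_j\le T^2$, since otherwise $j-1$ would also qualify. By uniformity of the origin, this case has probability at most $\varepsilon$.

Otherwise $B_{j+1}<\varepsilon n_j\le B_j$. If the only new exceedance is at $x$, the origin $o$ must satisfy $0\le o<x$ and $x-\varepsilon n<o\le n-\varepsilon n$. At most $\min\{y,\varepsilon n\}$ cuts do so. This case therefore has probability at most
$$
\langle\mu\rangle+\Big\langle\sum_xa(x)\min\{y/n,\varepsilon\}\Big\rangle\le b/T+2\langle\mathcal E\rangle+2\varepsilon\langle cn\rangle\to0 .
$$

### Step 6. Return to the blocks

Let $j(k)=\#\{j\le D:B_j>t_k\}$, which is nonincreasing in $k$. Define
$$
\mathcal F_k=\sigma\big(j(k),\omega_{j(k)}\big),\qquad J_k'=\mathbf 1\{j(k)<j(k-1)\},\qquad\tau_k'=B_{j(k)},
$$
with $\omega_0$ constant and $B_0=\infty$. The pair $(j(k),\omega_{j(k)})$ determines the corresponding pair for $k+1$, so the stated measurability properties hold.

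By (A.1)–(A.3), the following hold with probability tending to one:

- $u<\bar X_{g^2}\le\bar X_T\le u_1$;
- no interval $(u_{j+1},u_j]$ contains two of the values $X_t$, $|t|\le n^*$;
- each of $(-T^2/2,0]$ and $(T,T^2/2]$ contains a time with $X_t>\bar X_T$.

On this event, every $k\in\mathcal K$ satisfies $1\le j(k)<D$, $n_{j(k)}\le T^2$, $J_k'=J_k$ and $\tau_k'=\tau_k$. This proves (a). Since $B_{j(k)+1}\le t_k$, (A.8) and (A.11) show that, with probability tending to one, all the events
$$
\Gamma_k=\{1\le j(k)<D,\ \Lambda_{j(k)}\text{ holds},\ t_k\ge\varepsilon n_{j(k)}\}\in\mathcal F_k,\qquad k\in\mathcal K,
$$
occur.

Put $\chi_k(x)=\mathbf 1\{t_{k-1}<x\le t_k\}-p_k\mathbf 1\{0<x\le t_k\}$, so that $\sum_x\chi_k(x)=0$. For $1\le j<D$, the event $\{j(k)=j\}$ equals $\{B_{j+1}\le t_k<B_j\}$. On it, in the original coordinates,
$$
\pi_k-p_k=\frac{\sum_x\chi_k(x)P(B_{j+1}=x\mid\omega_j)}{P(B_{j+1}\le t_k\mid\omega_j)} .
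$$
The denominator cancels when we take expectations. In the numerator we replace each probability by $a_j(\omega_j;x)-c$, at a total cost of at most $\mu_j$. Averaging over the origin then gives
$$
E\sum_{k\in\mathcal K}\mathbf 1_{\Gamma_k}|\pi_k-p_k|\le T\langle\mu\rangle+\Big\langle\sum_xw(x)|a(x)-c|\Big\rangle, \tag{A.12}
$$
where
$$
w(x)=\frac1n\sum_{o=0}^{n-1}\ \sum_{k:\ \varepsilon n\le t_k<n-o}|\chi_k(x-o)| .
$$

For each $k$, at most $\min\{y,t_k\}$ cuts satisfy $0\le o<x\le o+t_k<n$. By (2.1), $t_k\ge e^{h/4}t_{k-1}$. So at most $1+4h^{-1}\log(1/\varepsilon)$ values of $k$ occur, and
$$
w(x)\le C\,\frac yn\,\frac{\log\log T}h .
$$

For a second bound, use $\min\{y,t_k\}\le\sqrt{yt_k}$ and treat the two terms of $\chi_k$ separately. The blocks are disjoint, $\sum_{t_k<n}\sqrt{t_k}\le C\sqrt n/h$, and $\sum_{t_k<n}p_k\sqrt{t_k}\le2\sqrt n$. Hence
$$
w(x)\le\min\Big\{1,\frac Ch\sqrt{\frac yn}\Big\}+2\sqrt{\frac yn},\qquad\text{and so}\qquad \sum_x\frac ny\,w(x)^2\le Cn\log\frac eh .
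$$

Now write $|a-c|\le(\sqrt a-\sqrt c)^2+2\sqrt c\,|\sqrt a-\sqrt c|$. Apply the first bound on $w$ to the first term, and the Cauchy–Schwarz inequality with the second bound to the other. By Lemma A.1 and (A.10), the right side of (A.12) is at most
$$
b+Cb\,\frac{\log\log T}h+C\sqrt{b\,\log T\,\log(e/h)} .
$$
This is $o(\sqrt{\log T})$ because $ba_T\to0$, which proves (b).

For (c), take independent uniform RVs $U_k'$, independent of the series. Put $U_k=\pi_kU_k'$ if $J_k'=1$, and $U_k=\pi_k+(1-\pi_k)U_k'$ otherwise. Then $U_k$ is uniform and independent of $\mathcal F_k\vee\sigma(U_i':i>k)$, a $\sigma$-field that determines every $U_i$ with $i>k$. The RVs $J_k^*=\mathbf 1\{U_k\le p_k\}$ are therefore independent, and $P(J_k^*\ne J_k'\mid\mathcal F_k)=|\pi_k-p_k|$. Part (a) and the bound on (A.12) give (c). ∎

## B Appendix: Proof of Theorem 2.1

Here constants may depend on $h$, $M$ and the coefficients. Note that $\kappa\sim h^{-1}\log T$ and $p_k\to p=1-e^{-h}$.

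**Lemma B.1.** *Assume $\mathcal H_0$.*

*(a) $E\,|E(Z_k\mid Z_{k+1},Z_{k+2},\dots)|\to0$ as $k\to\infty$.*

*(b) If all $\lambda_m\ge0$, then $\liminf E(Z_k^2)\ge p(1-p)\sum_m\lambda_m^2$.*

*(c) $\operatorname{Cov}(Z_k^2,Z_l^2)\to0$ as $\min\{k,l-k\}\to\infty$.*

*Proof.* Fix $q$ and put $v=\lfloor\sqrt{t_k}\rfloor$. Divide $(0,t_k]$ into $q$ stretches of equal length, each followed by a corridor of length between $v$ and $v+q$. Each corridor can be compared with arbitrarily many windows in $(0,t_k]$. By (A.1), the probability that some coordinate attains its maximum in a corridor therefore tends to zero.

At a cost of $q\beta(v)\to0$ in total variation, the stretches may be taken IID and independent of $(\mathbf X_t)_{t>t_k}$. Condition on this future and on the vector of coordinatewise maxima over the stretches. Outside the corridor event, these determine all $Z_i$ with $i>k$.

The stretches remain exchangeable under this conditioning. So the stretch containing a given maximum is uniform. Two maxima lie either in one uniform stretch or in a uniform pair of distinct stretches. Block $k$ contains $p_kq+O(1)$ stretches, and at most one other stretch meets it. Therefore the upper limit in (a) is at most $C/q$, and
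$$
\limsup_k|E(J_{km})-p_k|\le C/q,\qquad \liminf_k E(J_{km}J_{km'})\ge p^2-C/q .
$$
Letting $q\to\infty$ proves (a) and (b).

For (c), suppose $t_{l-1}\ge4qt_k$. By (A.1), discarding the observations up to time $2t_k$ changes $Z_l$ with probability at most $M(1/q+q\beta(t_k))$. The square of the modified RV has covariance at most $C\beta(t_k)$ in absolute value with $Z_k^2$. ∎

*Proof of Theorem 2.1.* Apply Proposition 2.1 to each coordinate, with $g=\lfloor\log T\rfloor$. As the mark $Y_t$, take the record indicators over $[t,t+T]$ of all $M$ series restarted at time $t$. Only $O(\log\kappa)$ blocks lie outside $\mathcal K$. Extending $J^*_{km}$ independently to those blocks, we have
$$
\Delta_m:=\sum_{k\le\kappa}|J_{km}-J_{km}^*|=o_P(\sqrt\kappa). \tag{B.1}
$$

Different coordinates come with different filtrations. We combine them using the product of McLeish (1974). Let $\theta_k=\theta_{k,T}$ be uniformly bounded real constants, and put
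$$
\Pi_k=\prod_{k<l\le\kappa}\big(1+\mathrm i\theta_lZ_l/\sqrt\kappa\big),
$$
with empty products equal to 1. All products of such factors are bounded by a constant. We show that $E(\Pi_0)\to1$.

By telescoping, $\Pi_0-1=\kappa^{-1/2}\sum_k\mathrm i\theta_kZ_k\Pi_k$. Fix $L\ge2$ and put
$$
\Phi=\kappa^{-1/2}\sum_{k\le\kappa}\mathrm i\theta_kZ_k\Pi_{k+L}.
$$
The difference $\Pi_k-\Pi_{k+L}$ is a function of $(Z_l)_{l>k}$ bounded by $CL/\sqrt\kappa$. Hence $|\Phi|\le CL$, and Lemma B.1(a) gives
$$
E(\Pi_0)-1-E(\Phi)\to0. \tag{B.2}
$$

Let $\Pi_{km}'$ be the product $\Pi_{k+L}$ computed from the block indicators of the $M$ series restarted at $\tau_{km}'$, with no records before that time. It is a bounded function of $\tau'_{km}$ and its mark, so it is measurable with respect to the $\sigma$-field $\mathcal F_k$ of coordinate $m$. Thus
$$
\Phi'=\kappa^{-1/2}\sum_m\lambda_m\sum_{k\in\mathcal K}\mathrm i\theta_k(J'_{km}-\pi_{km})\Pi_{km}'
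$$
is a sum of $M$ martingales in reversed time. In particular $E(\Phi')=0$ and $E|\Phi'|^2\le C$.

To compare $\Phi$ and $\Phi'$, work on the event in Proposition 2.1(a) for all coordinates. The original and restarted record indicators of a series agree from its first original record after the restart onwards. Suppose that factor $l=k+d$, with $d>L$, differs between $\Pi_{k+L}$ and $\Pi_{km}'$. Then either series $m$ has no record in blocks $k+1,\dots,k+\lfloor d/2\rfloor$, or some series has none in blocks $k+\lfloor d/2\rfloor+1,\dots,l$.

Let $G_m$ be the number of intervals in $\{1,\dots,\kappa\}$ of length at least $\lfloor L/2\rfloor$ on which $J_{\cdot m}$ vanishes. Each interval arises as above from at most four pairs $(k,l)$, and each differing factor changes the product by at most $C/\sqrt\kappa$. Together with Proposition 2.1(b), this gives
$$
|\Phi-\Phi'|\le\frac C\kappa\sum_mG_m+o_P(1).
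$$

Define $G_m^*$ in the same way from $J^*_{\cdot m}$. By independence and (2.1), $E(G_m^*)\le C\kappa e^{-hL/8}$. By Hoeffding's inequality, with probability tending to one, every interval of length $d\ge\log^2\kappa$ contains at least $hd/8$ ones of $J^*_{\cdot m}$. On that event, a maximal run of zeros of $J_{\cdot m}$ containing $r\ge1$ mismatches has length at most $\log^2\kappa+8r/h$. Counting subintervals of such runs and using (B.1),
$$
G_m\le G_m^*+C(\Delta_m\log^4\kappa+\Delta_m^2)=G_m^*+o_P(\kappa).
$$

So the positive part of $|\Phi-\Phi'|-C\kappa^{-1}\sum_mG_m^*$ tends to zero in probability. For fixed $L$ it has bounded second moment, so its mean tends to zero too. Hence $\limsup|E(\Phi)|\le Ce^{-hL/8}$. By (B.2), letting $L\to\infty$ gives $E(\Pi_0)\to1$.

Expanding the logarithm,
$$
\Pi_0=\exp\Big\{\frac{\mathrm i}{\sqrt\kappa}\sum_k\theta_kZ_k+\frac1{2\kappa}\sum_k\theta_k^2Z_k^2+O(\kappa^{-1/2})\Big\}.
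$$
By Lemma B.1(c), $\kappa^{-1}\sum_k\theta_k^2(Z_k^2-E(Z_k^2))\to0$ in probability. It follows that
$$
E\exp\Big\{\frac{\mathrm i}{\sqrt\kappa}\sum_k\theta_kZ_k\Big\}-\exp\Big\{-\frac1{2\kappa}\sum_k\theta_k^2E(Z_k^2)\Big\}\to0. \tag{B.3}
$$

Since the $Z_k$ are bounded, every subsequence has a further subsequence along which $E(V_{\lfloor s\kappa\rfloor})/\kappa$ converges uniformly on $[0,1]$ to a continuous nondecreasing function $v(s)$. We have $v(1)>0$, by Lemma B.1(b) or by assumption. By Lemma B.1(c) and monotonicity, $V_{\lfloor s\kappa\rfloor}/\kappa\to v(s)$ uniformly in probability.

By (B.1), $S_{\lfloor s\kappa\rfloor}/\sqrt\kappa$ is uniformly within $o_P(1)$ of a linear combination of $M$ partial sum processes, each with independent, bounded, centered terms. It is therefore tight, with continuous limit points. Taking $\theta_k$ to be step functions of $k/\kappa$ in (B.3) identifies its limit as $\sqrt{v(1)}\,W(v(s)/v(1))$.

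In a Skorokhod representation, $\max_k|S_k/\sqrt{V_\kappa}-W(V_k/V_\kappa)|\to0$, and the mesh of the points $V_k/V_\kappa$ tends to zero. Hence $W_T^h\to W$ uniformly. The limit law does not depend on the subsequence. The assertion about $K_T^h$ follows by continuous mapping. ∎

## C Appendix: Proof of Theorem 2.2

Take $g=\lfloor\exp\{(\log T)^{1/5}\}\rfloor$. Then $\gamma_T=(\beta(g)+1/g)\log\log T\to0$. Condition (2.2) holds whenever
$$
\frac{\max\{\sqrt{\gamma_T},(\log T)^{-1/2}\}}{\sqrt{\log T}}\le h=o\Big(\frac1{\sqrt{\log T}}\Big).
$$
Fix such a sequence $h$. Since $R_T(h)$ increases with $h$, it is enough to verify (ii) for sequences of this kind.

Each of (i) and (ii) implies $N_t=O_P(\log^2t)$. For (i) this is immediate. For (ii), use $N_t\le R_t(h')+1+(\log t)/h'$ with $h'=1/\log t$. In both cases $N_{g^2}=o_P(\sqrt{\log T})$. Also $\sum_{k\notin\mathcal K}p_k=O(\log g)$. Under either condition, Proposition 2.1(c) therefore extends to all blocks:
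$$
\sum_{k\le\kappa}|J_k-J_k^*|=o_P(\sqrt{\log T}). \tag{C.1}
$$

By (2.1), $\sum_kp_k^2\le h(1+\log T)+2=o(\sqrt{\log T})$, and $\log(t_k/t_{k-1})=p_k+O(p_k^2)$ for $k\ge2$. So the mean and variance of $\sum_{t_k\le t}J_k^*$ both equal $\log t+o(\sqrt{\log T})$, uniformly in $t\le T$. The same is true of $m_t$ and $\sigma_t^2$.

Put $\tilde N_t=\sum_{t_k\le t}J_k$, and let $\tilde W_T$ be $W_T$ with $\tilde N_t$ in place of $N_t$. By (C.1) and the functional central limit theorem for independent bounded RVs, $\tilde W_T$ converges in distribution to $W$.

The blocks are the nonempty sets of integers in the cells $(e^{(i-1)h},e^{ih}]$. Two times in one cell have ratio below $e^h$. Two times with ratio at most $e^h$ lie in the same cell or in adjacent cells. Hence, for $t\le T$,
$$
0\le N_t-\tilde N_t\le R_T(h)+1,\qquad R_T(h)\le N_T-\tilde N_T+\sum_{k=2}^\kappa J_{k-1}J_k .
$$
The first inequality shows that (ii) implies (i).

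Conversely, assume (i). Then $W_T(1)\ge\tilde W_T(1)$, and both have the same limit law. The nonnegative difference of their arctangents thus has mean tending to zero. By tightness, $N_T-\tilde N_T=o_P(\sqrt{\log T})$. The last sum above is also $o_P(\sqrt{\log T})$, by (C.1) and $\sum_k p_{k-1}p_k\le\sum_k p_k^2$. This proves (ii). The limit of $K_T$ follows from (i) by continuous mapping. ∎

## D Appendix: Proof of Proposition 2.2

Take a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $dy$ at each site. Put
$$
\delta(y)=(\log(e+1/y))^{-1/4},\qquad d(y)=\lceil1/y\rceil .
$$
Independently, with probability $\delta(y)$, each point $(t,y)$ produces a copy at $(t+d(y),\,y+y^2)$. A point and its copy, if any, form a *family* with label $y$. Let $-X_t$ be the smallest second coordinate of a point or copy at site $t$. This series is strictly stationary and has no ties.

*Mixing.* Let $\xi$ consist of the original points with $t\le0$ and $t+d(y)\ge n$, and let $\xi'$ be those among them that are copied. The past $(X_t)_{t\le0}$ is a function of $\xi$ and further randomness. The future $(X_t)_{t\ge n}$ is a function of $\xi'$ and other randomness. These two further sources and $(\xi,\xi')$ are independent. It thus suffices to bound the maximal correlation between $\xi$ and $\xi'$.

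For a square integrable function $f$ of a Poisson process with intensity $\lambda$,
$$
\operatorname{Var}(f)=\sum_{r\ge1}\frac1{r!}\int\big(E\,D_{z_1}\cdots D_{z_r}f\big)^2\,d\lambda^r ,
$$
where $D_z$ is the increment on adding the point $z$ (Last and Penrose 2011, Theorem 1.1). The expected $r$-th difference of $E(f(\xi')\mid\xi)$ is $\prod_{i\le r}\delta(y_i)$ times that of $f(\xi')$. The intensity of $\xi'$ is $\delta$ times that of $\xi$. Comparing the two series term by term gives
$$
\operatorname{Var}\big(E(f(\xi')\mid\xi)\big)\le\sup_{d(y)\ge n}\delta(y)\,\operatorname{Var}(f(\xi')).
$$
The supremum tends to zero, so the series is $\rho$-mixing.

*Bias.* Put $n=t_k$. Families with label $y$ first visit $(0,n]$ at site $x$ with intensity $(1+\delta(y)\mathbf 1\{x\le d(y)\})\,dy$. Let $U$ be the smallest label of a family visiting $(0,n]$. Let $\tilde J_k$ indicate that this family's first visit is in block $k$. Then $J_k=\tilde J_k$ unless another such label lies in $[U,U+U^2]$. That event has probability at most $2nE(U^2)\le4/t_k$, which is summable in $k$.

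With $\zeta=\min\{1,d(U)/n\}$,
$$
p_k-E(\tilde J_k\mid U)=\delta(U)\,\frac{p_k\zeta-(\zeta-1+p_k)_+}{1+\delta(U)\zeta}.
$$
As $k\to\infty$, $nU$ converges in distribution to a standard exponential RV, and $\delta(U)(\log n)^{1/4}\to1$ in probability. The latter quantity is bounded on $\{U\le n^{-1/2}\}$, whose complement has probability at most $e^{-\sqrt n}$. Moreover, $p\zeta-(\zeta-1+p)_+>0$ for $0<\zeta<1$, where $p=1-e^{-h}$. Therefore $p_k-E(\tilde J_k)\sim c_1k^{-1/4}$ for some $c_1>0$.

*Variance.* Let $k<l$, and delete all families that visit $(0,t_k]$. This changes $\tilde J_l$ with probability at most $2t_k/t_l$, and the resulting indicator is independent of $\tilde J_k$. Hence $\operatorname{Var}(\sum_{i\le k}\tilde J_i)=O(k)$.

Take $\lambda_1=1$, which does not affect $K_T^h$. We conclude that $S_k/k^{3/4}\to-4c_1/3$ and $V_k/k\to p(1-p)$ in probability. Evaluating the CUSUM at $k=\lfloor\kappa/2\rfloor$ gives
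$$
K_T^h\ge\Big(\frac{4c_1\,(2^{-3/4}-2^{-1})}{3\sqrt{p(1-p)}}+o_P(1)\Big)\kappa^{1/4}\to\infty. \qquad ∎
$$
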